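\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\hi}{\mathrm{hi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A convolution theorem for quantile treatment effects under covariate-balancing designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Mahalanobis rerandomization, the difference in sample quantiles is asymptotically a Gaussian variable plus an independent truncated Gaussian variable. We show that a Gaussian summand persists under general designs, including deterministic ones, and we identify the part of it that cannot be balanced away. We assume independently sampled units, asymptotically equal groups, positive densities at the target quantiles, and a regularity condition that permits linearization. Suppose the assignment carries at most $B_n$ nats of information about the covariates. One may always take $B_n=n$, and rerandomization with any criterion and acceptance probability $p_n$ carries at most $\log(1/p_n)$ nats. At a least favorable member of the outcome model, the estimation error is then asymptotically a Gaussian variable plus an independent term. The Gaussian variance is the smallest worst-case residual variance left by $m_n$ features, for any $m_n\gg B_n$. An explicit design attains the corresponding value for any $m_n\ll B_n$. In index models with $K$ independent covariates and $K^k\ll B_n\ll K^{k+1}$ the two values agree: design removes exactly the Hermite components of degree at most $k$. In a Gaussian linear model with a constant effect and $n^{1/3}\ll K\ll n$, the best guaranteed variance reduction for the median effect is $2R^2/\pi<64\%$, while regression adjustment achieves $(2/\pi)\arcsin(R^2)$.
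\end{abstract}

\section{Introduction}

Experimenters balance covariates so that a simple comparison of the two groups becomes precise. Rerandomization with the Mahalanobis distance (ReM) does this by discarding assignments whose covariate means differ too much \citep{morgan}. \citet{ldr} showed that the difference in means is then asymptotically the sum of a Gaussian variable and an independent truncated Gaussian variable, and \citet{wangli} showed when the second summand can be made to vanish. The remaining variance is the one left by linear regression adjustment \citep{liding}.

\citet{hanwang} carried this theory over to the quantile treatment effect (QTE). Under ReM, they approximate the scaled error of the difference in sample quantiles by
\begin{equation}\label{eq:hw}
A_n^{1/2}\varepsilon+(C_n-A_n)^{1/2}L_{K,a}.
\end{equation}
Here $\varepsilon$ is standard normal, $L_{K,a}$ is an independent truncated Gaussian variable, $C_n$ is the variance under complete randomization, and $A_n$ is the part of $C_n$ that is not linearly explained by the $K$ covariates. A stricter threshold $a$ shrinks only the second term.

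For quantiles the first term is substantial even when the outcome is almost exactly linear in the covariates, because a sample quantile responds to an indicator of the outcome. One would therefore like to know how much of it belongs to ReM and how much to the problem. Could a nonlinear criterion, a matching algorithm or an exhaustive search over assignments remove it? Is there a Gaussian summand at all under such designs?

Existing results leave these questions open. Limit laws have been derived one class of designs at a time: for QTEs under stratification and matched pairs \citep{zhangzheng,jiang}, and for average effects under covariate-adaptive procedures with many covariates \citep{taozhang}. The efficiency bounds of \citet{armstrong} and \citet{bai} cover broad classes of designs and estimators. They concern a fixed data distribution, where all variation explained by the covariates can eventually be balanced. The work closest to ours is that of \citet{cytrynbaum}, whose variance criterion is related to that of \citet{kallus}. Cytrynbaum obtains minimax rates over all designs for the excess variance of the unadjusted average-effect estimator, and shows that uniform efficiency over smoothness classes requires $K=o(\log n)$. Those bounds concern second moments. A second moment can be carried by rare events, so it does not by itself constrain a limit law or a coverage probability.

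We prove a convolution theorem in the style of \citet{hajek}, with the design varying in place of the estimator. Throughout, units are sampled independently, allocation is equal, and outcome densities are positive at the target quantiles. There are three main results.

First, the structure in \eqref{eq:hw} is general. Suppose the assignment carries at most $B_n$ nats of information about the covariates, and let $m_n\gg B_n$. For most outcome laws under any finitely supported prior, the variation outside $m_n$ principal features contributes an independent Gaussian summand to the error. For the linearized estimator this holds for every design and every covariate distribution (Theorem~\ref{thm:conv}). For the QTE estimator it holds for designs that permit linearization (Theorem~\ref{thm:qte}).

Second, a design with information at most $B_n$ can remove any $m_n\ll B_n$ features and has a Gaussian limit (Theorem~\ref{thm:attain}). When the best residual variance is insensitive to constant factors in the number of features, this gives the exact asymptotic minimax risk over regular designs for every bounded Lipschitz bowl-shaped loss.

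Third, we evaluate the bound in index models with independent covariates (Theorem~\ref{thm:index}). It is a step function of $\log B_n/\log K$. If $K$ grows like a power of $n$, it is strictly above the variance under perfect balance whenever balance helps at all. In the Gaussian linear model regression adjustment closes this gap (Corollary~\ref{cor:linear}). \citet{hanwang} asked how adjustment and rerandomization interact for quantiles; one consequence of our results is that design cannot in general replace adjustment.

Section~\ref{sec:setup} gives the setting. Sections~\ref{sec:conv} and~\ref{sec:qte} treat signed sums and QTE estimators, Section~\ref{sec:index} treats index models, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Problem set up}\label{sec:setup}

\subsection{Outcome models and QTE estimation}

The units $(X_i,Y_i(1),Y_i(0))$, $i=1,\ldots,n$, are independent draws from a law $\pr_\theta$ with unknown $\theta\in\Theta_n$. The covariate takes values in a standard Borel space, and its law $P$ does not depend on $\theta$. The space, the law $P$ and the set $\Theta_n$ are otherwise arbitrary and may change with $n$.

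Fix $\alpha\in(0,1)$. For $z\in\{0,1\}$, let $q_z$ be the lower $\alpha$-quantile of $Y_1(z),\ldots,Y_n(z)$. Given an assignment $\bZ\in\{0,1\}^n$, let $\hat q_z$ be the lower $\alpha$-quantile of $\{Y_i(z):Z_i=z\}$, defined arbitrarily if the group is empty. As in \citet{hanwang}, the estimand and estimator are
\[
\tau_\alpha=q_1-q_0,\qquad \hat\tau_\alpha=\hat q_1-\hat q_0 .
\]
Let $\mu_{n,\theta}$ be the law of $\sqrt n(\hat\tau_\alpha-\tau_\alpha)$ when both units and assignment are random. Averaging over the units is needed, since a deterministic design makes the error constant on a fixed population. A risk under $\mu_{n,\theta}$ is an average of finite-population risks, so our lower bounds also apply to the worst finite population.

\begin{assumption}\label{as:density}
There are numbers $\xi_{z,\theta}$ and $f_{z,\theta}$, the latter bounded away from $0$ and $\infty$ uniformly in $\theta$ and large $n$, such that $\pr_\theta(Y(z)\le\xi_{z,\theta})=\alpha$ and, for each $t\in\R$,
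\[
\sup_{\theta\in\Theta_n}\left|\sqrt n\left\{\pr_\theta\big(Y(z)\le \xi_{z,\theta}+t/\sqrt n\big)-\alpha\right\}-tf_{z,\theta}\right|\to0 .
\]
\end{assumption}

Define
\begin{equation}\label{eq:psi}
\psi_\theta=\frac{\alpha-\one\{Y(1)\le\xi_{1,\theta}\}}{f_{1,\theta}}+\frac{\alpha-\one\{Y(0)\le\xi_{0,\theta}\}}{f_{0,\theta}},
\qquad g_\theta(x)=\E_\theta(\psi_\theta\mid X=x).
\end{equation}
Then $\E_\theta\psi_\theta=0$ and $|\psi_\theta|\le\kappa$ for a constant $\kappa$. For a finite-dimensional space of features $H\subset L^2(P)$ with orthogonal projection $\Proj_H$, put
\[
C_\theta=\E_\theta\psi_\theta^2,\qquad
A_\theta(H)=C_\theta-\|\Proj_Hg_\theta\|^2,\qquad
V_n(m)=\inf_{\dim H\le m}\ \sup_{\theta\in\Theta_n}A_\theta(H).
\]
When $H$ consists of the affine functions, $C_\theta$ and $A_\theta(H)$ are the population versions of $C_n$ and $A_n$ in \eqref{eq:hw}. The quantity $V_n(m)$ is the worst-case residual variance left by the best $m$ features chosen without knowing $\theta$. It is a form of squared Kolmogorov width.

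\subsection{Designs and their information}

A \emph{design} is any conditional law of $\bZ$ given $\bX=(X_1,\ldots,X_n)$. It may use the model, but not $\theta$ or the outcomes. We measure its strength by the mutual information $I(\bZ;\bX)$, in nats. Every design has $I(\bZ;\bX)\le n\log2$.

A rerandomization draws assignments from a fixed law $\pi_0$ until one is accepted. If its acceptance probability given $\bX$ is at least $p_n$, then $\pr(\bZ=\bm z\mid\bX)\le\pi_0(\bm z)/p_n$. Hence, whatever the criterion,
\[
I(\bZ;\bX)\le\E\,\mathrm{KL}\{\cL(\bZ\mid\bX)\,\|\,\pi_0\}\le\log(1/p_n),
\]
where $\cL$ denotes a law. From now on $B_n$ and $m_n$ are positive integers with $B_n\le n$. The constraint $I(\bZ;\bX)\le B_n$ is vacuous when $B_n=n$.

Write $w_i=2Z_i-1$ and $n_1=\sum_iZ_i$. The imbalance of a function $h$ of a unit is
\[
S(h)=n^{-1/2}\sum_{i=1}^nw_i\,h(X_i,Y_i(1),Y_i(0)).
\]
A \emph{prior} is a finitely supported probability measure $\Pi_n$ on $\Theta_n$. A sequence of designs is \emph{regular along} $(\Pi_n)$ if the following hold when $\theta\sim\Pi_n$, for $z\in\{0,1\}$:
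\begin{enumerate}
\item[(R1)] $n_1/n\to1/2$ in probability;
\item[(R2)] $S(\iota_{z,t})=o_p(1)$ for each $t$, where $\iota_{z,t}=\one\{Y(z)\le\xi_{z,\theta}+t/\sqrt n\}-\one\{Y(z)\le\xi_{z,\theta}\}$;
\item[(R3)] $\sqrt n(\hat q_z-\xi_{z,\theta})=O_p(1)$.
\end{enumerate}
It is \emph{regular} if this is true along every sequence of priors. Condition (R2) asks that the roughly $\sqrt n$ units nearest the quantile be split in asymptotically equal proportions. It follows from (R1) along the priors used in Section~\ref{sec:index}.

\begin{lemma}\label{lem:bahadur}
Under Assumption~\ref{as:density}, (R1) and (R2), we have $\sqrt n(q_z-\xi_{z,\theta})=O_p(1)$, and for each $M<\infty$,
\[
\big\{\sqrt n(\hat\tau_\alpha-\tau_\alpha)-S(\psi_\theta)\big\}\,\one\Big\{\max_z\sqrt n|\hat q_z-\xi_{z,\theta}|\le M\Big\}=o_p(1).
\]
Under Assumption~\ref{as:density}, a sequence of designs is regular if, for a constant $c$,
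\begin{equation}\label{eq:spectral}
\E\Big\{\Big(\sum_iw_iy_i\Big)^2\,\Big|\,\bX\Big\}\le c\sum_iy_i^2\qquad\text{for all }y\in\R^n .
\end{equation}
\end{lemma}

Condition \eqref{eq:spectral} holds for fair coin flips, balanced complete randomization and matched pairs. It is preserved by rerandomization with acceptance probability bounded away from zero.

\section{A convolution theorem for signed sums}\label{sec:conv}

Let $d(\mu,\mu')$ be the supremum of $|\int h\,d\mu-\int h\,d\mu'|$ over $1$-Lipschitz functions with $|h|\le1$. Define
\[
\Delta(\mu,v)=\inf_\nu d\big(\mu,\ \cN(0,v)*\nu\big),
\]
where $\nu$ ranges over all laws on $\R$. Thus $\Delta(\mu,v)$ is small when $\mu$ is close to the law of a $\cN(0,v)$ variable plus an independent term. If $\mu_n\to\mu$ weakly, $v_n\to v$ and $\Delta(\mu_n,v_n)\to0$, then $\mu=\cN(0,v)*\nu$ for some $\nu$. For $v\le v'$,
\begin{equation}\label{eq:mono}
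\Delta(\mu,v)\le\Delta(\mu,v')\le\Delta(\mu,v)+\sqrt{v'-v}.
\end{equation}
A \emph{loss} is a bounded Lipschitz function $\ell(x)$ that is a nondecreasing function of $|x|$. Shifting a centered normal variable cannot reduce its expected loss. Therefore, for a constant $c_\ell$,
\begin{equation}\label{eq:anderson}
\int\ell\,d\mu\ge\E\,\ell(\sqrt v\,\varepsilon)-c_\ell\,\Delta(\mu,v).
\end{equation}

Given a prior $\Pi$, take the singular value decomposition
\begin{equation}\label{eq:svd}
g_\theta(x)=\sum_j\beta_j(\theta)e_j(x),\qquad\int\beta_j\beta_l\,d\Pi=\lambda_j\one\{j=l\},\qquad\lambda_1\ge\lambda_2\ge\cdots>0,
\end{equation}
on the support of $\Pi$. The sum is finite, and the $e_j$ are orthonormal in $L^2(P)$ with mean zero. Let $H(\Pi,m)$ be the span of the $e_j$ with $j\le m$. This space does not depend on the design.

\begin{theorem}\label{thm:conv}
Let $\psi_\theta$ be any functions of a unit with $\E_\theta\psi_\theta=0$ and $|\psi_\theta|\le\kappa$, and define $g_\theta$ and $A_\theta$ from them as above. Let $\Pi_n$ be any priors, let $m_n/B_n\to\infty$, and put $H_n=H(\Pi_n,m_n)$. For every sequence of designs with $I(\bZ;\bX)\le B_n$,
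\[
\int\Delta\Big(\cL_\theta\{S(\psi_\theta)\},\ A_\theta(H_n)\Big)\,d\Pi_n(\theta)\to0 .
\]
\end{theorem}

With $B_n=n$, the theorem covers signs chosen by any rule after all covariates have been inspected. It needs no outcome noise: $\psi_\theta$ may be a function of $X$ alone. Its content is that the part of $g_\theta$ outside $H_n$ acts as independent noise, although it is a function of data that the designer sees. It applies equally to the linearized difference in means of bounded outcomes.

The proof reverses the order of the experiment. We first reveal the assignment and rounded imbalances of the leading features, and then reveal the covariates one at a time. By the chain rule for relative entropy, the total distortion of their conditional laws is controlled by the information already revealed. This distortion does not depend on $\theta$, so it is nearly orthogonal to the remaining part of $g_\theta$ for most $\theta$. That part of the sum is therefore close to a martingale. The sequential use of the chain rule goes back to \citet{marton}, and \citet{russo} used mutual information to bound the bias caused by data-dependent choices. Here these ideas yield a limit law.

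\begin{remark}
The condition $m_n/B_n\to\infty$ cannot be replaced by $m_n=aB_n$ for any fixed integer $a$. Take $B_n=n$, let $X$ be uniform on $\{-1,1\}^{2an}$, and let $\psi_\theta$ be a uniformly chosen coordinate of $X$. Every $H$ of dimension $an$ has $\int A_\theta(H)\,d\Pi_n\ge1/2$. By the theorem of \citet{spencer}, however, there are always signs with $\max_\theta|S(\psi_\theta)|\le c\sqrt{\log(4a)}$ for an absolute constant $c$. Laws supported on this fixed interval have $\Delta(\cdot,v)$ bounded away from zero for each $v>0$.
\end{remark}

\section{Asymptotic distribution of QTE estimators}\label{sec:qte}

We return to the function $\psi_\theta$ in \eqref{eq:psi}.

\begin{theorem}\label{thm:qte}
Suppose Assumption~\ref{as:density} holds, $I(\bZ;\bX)\le B_n$ and $m_n/B_n\to\infty$.
\begin{enumerate}
\item[(i)] If the designs are regular along $(\Pi_n)$ and $H_n=H(\Pi_n,m_n)$, then
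\[
\int\Delta\big(\mu_{n,\theta},A_\theta(H_n)\big)\,d\Pi_n(\theta)\to0 .
\]
\item[(ii)] If the designs are regular, there are $\theta_n\in\Theta_n$ with $\Delta\big(\mu_{n,\theta_n},V_n(m_n)\big)\to0$.
\end{enumerate}
\end{theorem}

This is the counterpart of \eqref{eq:hw} for general designs. In the worst case, a rerandomization with acceptance probability $p_n$ does no better than perfect balance on slightly more than $\log(1/p_n)$ well-chosen features. No regular design does better than perfect balance on slightly more than $n$ features.

For the converse, let $H_n$ have dimension at most $m_n=o(B_n)$, let the vector $\bm e(x)$ list an orthonormal basis of $H_n$, and put $\eta=(m_n/B_n)^{1/8}$. The following design uses the Gram--Schmidt walk \citep{bansal,harshaw}.
\begin{enumerate}
\item Using only the unit labels, divide the units into $B_n$ bundles of nearly equal size, and divide the bundles into $\lceil1/\eta\rceil$ blocks of nearly equal size.
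\item Draw independent fair signs $\epsilon_1,\ldots,\epsilon_n$. For each bundle $c$, compute $\bm u_c=(\eta^2\sqrt n)^{-1}\sum_{i\in c}\epsilon_i\bm e(X_i)$ and $\bm v_c=\bm u_c\one\{\|\bm u_c\|\le1\}$.
\item Independently in each block, run the Gram--Schmidt walk design with covariates $\bm v_c$ and robustness parameter $1-\eta$. This gives signs $s_c$. Set $w_i=s_c\epsilon_i$ for $i\in c$.
\end{enumerate}
The bundles limit the information, and the blocks provide a central limit theorem. Given the feature values, the running time is polynomial in $n$.

\begin{theorem}\label{thm:attain}
Suppose Assumption~\ref{as:density} holds and $m_n/B_n\to0$. This design is regular and satisfies $\pr(\bZ=\bm z\mid\bX)\le2^{B_n-n}$ for all $\bm z$, so that $I(\bZ;\bX)\le B_n$. There are numbers $\sigma_{n,\theta}^2$ such that, uniformly in $\theta\in\Theta_n$,
\[
d\big(\mu_{n,\theta},\cN(0,\sigma^2_{n,\theta})\big)\to0,\qquad\sigma^2_{n,\theta}\le A_\theta(H_n)+o(1).
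\]
\end{theorem}

By the probability bound, this design has the law of a rerandomization of fair coin flips with a randomized acceptance rule and acceptance probability $2^{-B_n}$.

\begin{corollary}\label{cor:minimax}
Suppose Assumption~\ref{as:density} holds, $B_n\to\infty$, and $V_n(\lceil cB_n\rceil)\to v$ for every $c>0$. For every loss $\ell$ and every regular sequence of designs with $I(\bZ;\bX)\le B_n$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_n}\E_\theta\,\ell\big(\sqrt n(\hat\tau_\alpha-\tau_\alpha)\big)\ge\E\,\ell(\sqrt v\,\varepsilon).
\]
For one such sequence, the supremum converges to the right side for every loss.
\end{corollary}

\section{Exact limits of balance in index models}\label{sec:index}

We now let the outcomes depend on a few unknown linear combinations of many covariates.

\begin{assumption}\label{as:index}
The covariate has $K=K_n\to\infty$ independent coordinates with a common fixed law of mean $0$ and variance $1$. For a fixed $s$, the set $\Theta_n$ consists of the $K\times s$ matrices with orthonormal columns and rows of norm at most $\delta_n$. Here $\delta_n\ge\sqrt{2s/K}$, and $\delta_n\to0$ is required unless the coordinates are Gaussian. Given $X$, the pair $(Y(1),Y(0))$ has law $Q(\cdot\mid\theta^\top X)$. The kernel $Q(\cdot\mid u)$ is fixed and weakly continuous, and its marginal densities $p_z(y\mid u)$ are bounded and jointly continuous. In the \emph{reference model}, where $\theta^\top X$ is replaced by $U\sim\cN(0,I_s)$, each $Y(z)$ has positive density $f_z$ at its $\alpha$-quantile $\xi_z$.
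\end{assumption}

This allows binary covariates, nonlinear links, heteroscedasticity and different indices in the two arms. Define $\psi$ by \eqref{eq:psi} in the reference model, and let $G(u)=\E(\psi\mid U=u)$. Let $c_j$ be the squared norm of the degree-$j$ part of the Hermite expansion of $G$, and put
\[
v_k=\E\psi^2-\sum_{j=1}^kc_j,\qquad k=0,1,\ldots,\infty .
\]
Then $v_0$ is the variance under complete randomization, $v_1$ corresponds to the Gaussian term in \eqref{eq:hw}, and $v_\infty=\E\,\mathrm{var}(\psi\mid U)$ is the variance under perfect balance.

To define a prior, take a matrix whose columns are the normalized indicators of $s$ disjoint sets of $\lfloor K/s\rfloor$ coordinates, and multiply its rows by independent fair signs. Call the resulting law $\Pi_n^*$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ if the covariates are Gaussian, and the space of multilinear polynomials of degree at most $k$ otherwise.

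\begin{theorem}\label{thm:index}
Suppose Assumption~\ref{as:index} holds, and fix an integer $k\ge0$.
\begin{enumerate}
\item[(i)] Let $B_n=o(K^{k+1})$. Every sequence of designs with $I(\bZ;\bX)\le B_n$ that satisfies (R1) and (R3) along $(\Pi^*_n)$ has $\int\Delta(\mu_{n,\theta},v_k)\,d\Pi_n^*(\theta)\to0$.
\item[(ii)] Let $K^k=o(B_n)$. The design of Theorem~\ref{thm:attain} with $H_n=\mathcal P_k$ has $\sup_\theta\sigma^2_{n,\theta}\le v_k+o(1)$. If also $B_n=o(K^{k+1})$, the conclusions of Corollary~\ref{cor:minimax} hold with $v=v_k$.
\item[(iii)] Unless $G=0$, we have $v_k>v_\infty$.
\end{enumerate}
\end{theorem}

With $B_n=n$, the minimax variance over all regular designs is $v_k$ when $K^k\ll n\ll K^{k+1}$. It does not depend on the law of the coordinates. For rerandomization, no regular criterion improves on $v_1$ in the worst case while $\log(1/p_n)=o(K^2)$. Steps at the same powers of the dimension occur in the prediction risk of kernel regression \citep{ghorbani}, which suggested the form of the answer.

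Part (iii) is where quantiles differ from means. A conditional mean can be linear, but $G$ is built from conditional probabilities and is bounded, so it cannot be a nonconstant polynomial.

In the linear model, (R1) is the only condition needed on the design. Let $\phi$ be the standard normal density, $z_\alpha$ its $\alpha$-quantile, and $\mathrm{He}_j$ the monic Hermite polynomials.

\begin{corollary}\label{cor:linear}
Let $X\sim\cN(0,I_K)$ with $K\to\infty$, and let $Y(z)=\mu_z+R\,\theta^\top X+\sqrt{1-R^2}\,\epsilon$. Here $\|\theta\|=1$, $0<R<1$, and $\epsilon\sim\cN(0,1)$ is independent of $X$ and common to both arms. Then
\begin{equation}\label{eq:vk}
v_k=\frac{4\alpha(1-\alpha)}{\phi(z_\alpha)^2}-4\sum_{j=1}^k\frac{R^{2j}\,\mathrm{He}_{j-1}(z_\alpha)^2}{j!}.
\end{equation}
If $n=o(K^{k+1})$, every sequence of designs with $n_1/n\to1/2$ in probability satisfies, for all $t>0$,
\begin{equation}\label{eq:cover}
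\limsup_{n\to\infty}\ \inf_{\|\theta\|=1}\pr_\theta\big(\sqrt n|\hat\tau_\alpha-\tau_\alpha|\le t\big)\le\pr\big(\sqrt{v_k}\,|\varepsilon|\le t\big).
\end{equation}
If $K=o(n)$, there is a regression-adjusted estimator whose scaled error under fair coin flips converges to $\cN(0,v_\infty)$, uniformly in $\theta$.
\end{corollary}

At the median, $v_0=2\pi$, the even terms in \eqref{eq:vk} vanish, and the full series sums to $\arcsin(R^2)$. Table~\ref{tab:median} lists the resulting limits.

\begin{table}[ht]
\centering
\caption{Guaranteed reduction in asymptotic variance for the median effect, relative to complete randomization, in the model of Corollary~\ref{cor:linear}.}\label{tab:median}
\medskip
\begin{tabular}{llll}
\toprule
Method & Dimension & Reduction & As $R\to1$\\
\midrule
Best design & $n^{1/3}\ll K\ll n$ & $\frac2\pi R^2$ & $63.7\%$\\[3pt]
Best design & $n^{1/5}\ll K\ll n^{1/3}$ & $\frac2\pi(R^2+R^6/6)$ & $74.3\%$\\[3pt]
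Best design & $n^{1/7}\ll K\ll n^{1/5}$ & $\frac2\pi(R^2+R^6/6+3R^{10}/40)$ & $79.0\%$\\[3pt]
Adjustment & $K\ll n$ & $\frac2\pi\arcsin(R^2)$ & $100\%$\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary and Discussion}\label{sec:disc}

The Gaussian summand found by \citet{hanwang} under ReM has a counterpart under every regular design with equal allocation. Its irreducible size is governed by how well the functions $g_\theta$ can be approximated by about as many features as the assignment has nats of information. In index models this gives exact minimax constants for QTE estimation.

The lower bounds concern unadjusted sample quantiles and designs that do not use outcomes. They are worst-case or prior-average statements, since a design tailored to the true $\theta$ can do better. Equal allocation enters the proof of Theorem~\ref{thm:conv} through $w_i^2=1$; with unequal allocation the design can also affect the quadratic variation, and a further condition would be needed. We have not determined the minimax risk in the critical case $B_n\asymp K^k$ with $c_k>0$.

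\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proof}

When a prior is in use, $\E$ and $\pr$ without a subscript include the draw of $\theta$, which is independent of $(\bX,\bZ)$. We write $B$ for $B_n$.

\subsection{Proof of Lemma~\ref{lem:bahadur}}

\begin{proof}
We follow the argument of \citet{ghosh} and omit the subscript $\theta$. Let the weights $\omega_i$ be $1$, $1+w_i$ or $1-w_i$, with the same choice for all $i$. Let $\tilde q$ be the corresponding weighted $\alpha$-quantile of the $Y_i(z)$. By (R1), it is well defined with probability tending to one. Put
\[
\Psi(t)=\frac1{f_z\sqrt n}\sum_i\omega_i\big[\one\{Y_i(z)\le\xi_z+t/\sqrt n\}-\alpha\big],\qquad T=\sqrt n(\tilde q-\xi_z).
\]
Then $T\le t$ if and only if $\Psi(t)\ge0$. For unit weights, $\Psi(t)-\Psi(0)$ has mean $t+o(1)$ and variance $O(n^{-1/2})$ given $\theta$, by Assumption~\ref{as:density}. By (R2), $\Psi(t)=\Psi(0)+t+o_p(1)$ for all three choices of weights.

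Applying this on a fine finite grid in $[-M-1,M+1]$ shows that $T+\Psi(0)=o_p(1)$ on the event that $|T|\le M$ or $|\Psi(0)|\le M$. For unit weights $\Psi(0)=O_p(1)$, which gives the expansion and tightness for $q_z$. Subtracting these expansions from those for $\hat q_1$ and $\hat q_0$ gives the displayed claim.

Under \eqref{eq:spectral}, $\E S(h)^2\le c\,\E h^2$ for every $h$. This gives (R1), (R2) and $\Psi(0)=O_p(1)$ for all three weights. Then (R3) follows from the preceding paragraph.
\end{proof}

\subsection{Two lemmas on data-dependent sums}

In this subsection $\bh$ maps covariates to a finite-dimensional Hilbert space, $\bh_i=\bh(X_i)$, and
\[
\E\|\bh_1\|^2\le\sigma^2,\qquad\E\langle u,\bh_1\rangle^2\le\lambda\|u\|^2\quad\text{for all }u .
\]

\begin{lemma}\label{lem:sparse}
Let $m>0$.
\begin{enumerate}
\item[(i)] If $a\in[-1,1]^n$ is random, may depend on $\bX$, and has $\E\|a\|_1\le m$, then $\E\|n^{-1/2}\sum_ia_i\bh_i\|\le\sqrt{m\lambda}+2\sigma$.
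\item[(ii)] Let $\mathcal A_m=\{a\in[-1,1]^n:\|a\|_1\le m\}$. If $\|\bh_1\|\le\sigma$ almost surely, then
\[
\E\sup_{a\in\mathcal A_m}\Big\|n^{-1/2}\sum_ia_i\bh_i\Big\|^2\le\frac{\sigma^2m}{n}+4m\lambda+16\sigma\sqrt{m\lambda}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be a fixed set of vectors of norm at most $r$. For $t>0$,
\[
\sum_ia_i\langle u,\bh_i\rangle\le t\|a\|_1+\sum_i\big(|\langle u,\bh_i\rangle|-t\big)_+ .
\]
For $u\in\mathcal K$, each term of the last sum has mean at most $\lambda r^2/(4t)$. Center these terms and symmetrize with independent fair signs $\epsilon_i$. The contraction principle states that $\E\sup_y\sum_i\epsilon_if(y_i)\le\E\sup_y\sum_i\epsilon_iy_i$ for $1$-Lipschitz $f$, with $y$ ranging over any bounded subset of $\R^n$ \citep[proof of Theorem 4.12]{lt}. Applying it and optimizing over $t$ gives
\begin{equation}\label{eq:contr}
\E\sup_{u\in\mathcal K}\sum_ia_i\langle u,\bh_i\rangle\le r\sqrt{mn\lambda}+2\,\E\sup_{u\in\mathcal K}\Big\langle u,\sum_i\epsilon_i\bh_i\Big\rangle .
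\end{equation}
The same bound holds with a supremum over $a\in\mathcal A_m$ on the left, and with both sums restricted to a fixed set of indices. Taking $\mathcal K$ to be the unit ball proves (i).

For (ii), let $\mathcal J$ be a uniformly random subset of $\{1,\ldots,n\}$. Then
\[
\Big\|\sum_ia_i\bh_i\Big\|^2=\sum_ia_i^2\|\bh_i\|^2+4\,\E_{\mathcal J}\Big\langle\sum_{i\in\mathcal J}a_i\bh_i,\sum_{l\notin\mathcal J}a_l\bh_l\Big\rangle .
\]
The first sum is at most $\sigma^2m$. Fix $\mathcal J$, condition on $(\bh_l)_{l\notin\mathcal J}$, and apply \eqref{eq:contr} with $\mathcal K=\{\sum_{l\notin\mathcal J}a_l\bh_l:a\in\mathcal A_m\}$. By (i), its radius satisfies $\E r\le\sqrt n(\sqrt{m\lambda}+2\sigma)$. The vector $y=\sum_{i\in\mathcal J}\epsilon_i\bh_i$ is independent of $(\bh_l)_{l\notin\mathcal J}$, and $\|a\|_2^2\le m$, so
\[
\E\sup_{u\in\mathcal K}\langle u,y\rangle\le\sqrt m\,\E\Big(\sum_{l\notin\mathcal J}\langle\bh_l,y\rangle^2\Big)^{1/2}\le\sqrt{mn\lambda}\,\E\|y\|\le n\sigma\sqrt{m\lambda}.
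\]
The expected supremum of the inner product is thus at most $n(m\lambda+4\sigma\sqrt{m\lambda})$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:info}
Let $W$ be a discrete random variable with $I(W;\bX)\le\mathcal I$, and let $\mathcal G_i$ be generated by $(W,X_1,\ldots,X_i)$.
\begin{enumerate}
\item[(i)] For $\Lambda\ge e^2$ there are $\mathcal G_i$-measurable indicators $J_i$ and $\mathcal G_{i-1}$-measurable functions $\rho_i\in L^2(P)$ such that $\E\{J_ih(X_i)\mid\mathcal G_{i-1}\}=\langle h,\rho_i\rangle$ for all $h\in L^2(P)$ of mean zero, and
\[
\E\sum_i\|\rho_i\|^2\le2\Lambda\mathcal I,\qquad\E\sum_i(1-J_i)\le\frac{2\mathcal I}{\log\Lambda}.
\]
\item[(ii)] If $\bZ$ is a function of $W$ and $\E\bh_1=0$, then $\E\|S(\bh)\|\le5(\sqrt{\mathcal I\lambda}+\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Bayes' formula, the law of $X_i$ given $\mathcal G_{i-1}$ has a density $L_i$ with respect to $P$. Let $\varphi(x)=x\log x-x+1$. Since the $X_i$ are independent, the chain rule gives
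\[
\sum_i\E\int\varphi(L_i)\,dP=I(W;\bX)\le\mathcal I .
\]
Set $J_i=\one\{L_i(X_i)\le\Lambda\}$ and $\rho_i=L_i\one\{L_i\le\Lambda\}-1$. The conditional expectation formula is immediate. For $x\le\Lambda$ we have $\varphi(x)\ge(x-1)^2/(2\Lambda)$, because $\varphi''\ge1/\Lambda$ there. For $x>\Lambda$ we have $\varphi(x)\ge\frac12x\log\Lambda\ge1$. Hence
\[
\rho_i^2\le2\Lambda\varphi(L_i),\qquad L_i\one\{L_i>\Lambda\}\le2\varphi(L_i)/\log\Lambda .
\]
Integrating and summing proves (i).

For (ii), take $\Lambda=e^2$ and $\bm b_i=\int\bh\rho_i\,dP$, so that $\|\bm b_i\|\le\sqrt\lambda\|\rho_i\|$. Write
\[
\bh_i=(J_i\bh_i-\bm b_i)+\bm b_i+(1-J_i)\bh_i .
\]
The $w_i$ are $\mathcal G_0$-measurable, so the first terms give a martingale and contribute at most $\sigma$ to $\E\|S(\bh)\|$. The second terms contribute at most $e\sqrt{2\mathcal I\lambda}$, by Cauchy--Schwarz. The third contribute at most $\sqrt{\mathcal I\lambda}+2\sigma$, by Lemma~\ref{lem:sparse}(i). Finally, $e\sqrt2+1<5$.
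\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
Use the decomposition \eqref{eq:svd} for $\Pi_n$. For $P$-almost every $x$,
\begin{equation}\label{eq:pointwise}
\sum_j\lambda_je_j(x)^2=\int g_\theta(x)^2\,d\Pi_n(\theta)\le\kappa^2 .
\end{equation}
In particular $\sum_j\lambda_j\le\kappa^2$ and $\lambda_j\le\kappa^2/j$.

\medskip\noindent\textbf{Step 1. A gap in the spectrum.}
Let $a_{(1)}=2$ and $a_{(l+1)}=\lceil\exp(a_{(l)}^3)\rceil$. Let $l_n$ be the largest $l$ with $a_{(2l)}B\le m_n$; then $l_n\to\infty$. The index ranges $(a_{(l)}B,a_{(l+1)}B]$ with $l_n\le l<2l_n$ are disjoint, so one of them has eigenvalue sum at most $\kappa^2/l_n$. This gives integers $a$ and $a'$, depending on $n$ but not on the design, with
\[
a\to\infty,\qquad a'\ge e^{a^3},\qquad a'B\le m_n,\qquad\sum_{aB<j\le a'B}\lambda_j\to0 .
\]
Split $g_\theta=g_\theta^{\rm lo}+g_\theta^{\rm mid}+g_\theta^{\hi}$ according to $j\le aB$, $aB<j\le a'B$ and $j>a'B$. Put
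\[
\bar g_\theta=g_\theta^{\rm lo}+g_\theta^{\rm mid},\qquad\zeta=\psi_\theta-\bar g_\theta(X),\qquad A'_\theta=\E_\theta\zeta^2 .
\]
Since $\bar g_\theta$ is the projection of $g_\theta$ on a subspace of $H_n$, we have $A_\theta(H_n)\le A'_\theta\le\kappa^2$. By \eqref{eq:mono}, it suffices to prove the theorem with $A'_\theta$ in place of $A_\theta(H_n)$.

\medskip\noindent\textbf{Step 2. Encoding the leading imbalances.}
Let $T_j=S(e_j)$ for $j\le aB$, and let $N_j$ be an integer nearest to $aT_j$. Lemma~\ref{lem:info}(ii), with $\bZ$ in the role of $W$, $\lambda=1$ and $\sigma^2=aB$, gives $\E\|T\|\le10\sqrt{aB}$. Hence $\sum_j\E|N_j|\le10a^2B+aB/2$. Comparison with the mass function $2^{-|k|}/3$ on the integers shows that $N_j$ has entropy at most $\log3+\E|N_j|\log2$. So $(N_j)_j$ has entropy at most $9a^2B$, and
\[
W=(\bZ,(N_j)_j)\qquad\text{satisfies}\qquad I(W;\bX)\le10a^2B .
\]
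The pair $(\bX,W)$ is independent of $\theta$. Define $D=\sum_{j\le aB}\beta_j(\theta)N_j/a$, a function of $(\theta,W)$. Averaging first over $\theta$,
\[
\E\{S(g_\theta^{\rm lo})-D\}^2=\E\sum_{j\le aB}\lambda_j(T_j-N_j/a)^2\le\kappa^2/a^2 .
\]
Next regard $x\mapsto g_\cdot^{\rm mid}(x)$ as a map into $L^2(\Pi_n)$. Its covariance eigenvalues are at most $\kappa^2/(aB)$. Lemma~\ref{lem:info}(ii), again applied with $\bZ$, gives
\[
\E|S(g_\theta^{\rm mid})|\le\E\|S(g_\cdot^{\rm mid})\|_{L^2(\Pi_n)}\le\frac{5\kappa}{\sqrt a}+5\Big(\sum_{aB<j\le a'B}\lambda_j\Big)^{1/2}\to0 .
\]
Therefore
\begin{equation}\label{eq:low}
S(\bar g_\theta)=D+o_p(1).
\end{equation}

\medskip\noindent\textbf{Step 3. A martingale approximation.}
Apply Lemma~\ref{lem:info}(i) to $W$ with $\Lambda=\sqrt{a'}$. Let $\cF_i$ be generated by $\theta$, $W$ and the first $i$ units, including their potential outcomes. Given $(\theta,\bX,W)$, the outcome pairs are independent and the law of the $i$th depends only on $(\theta,X_i)$. Thus $X_i$ has the same conditional law given $\cF_{i-1}$ as given $\mathcal G_{i-1}$. Put
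\[
u_i=g_\theta^{\hi}(X_i),\qquad b_i=\E(J_iu_i\mid\cF_{i-1})=\langle g_\theta^{\hi},\rho_i\rangle,\qquad\tilde u_i=J_iu_i-b_i .
\]
The eigenvalues with $j>a'B$ are at most $\lambda=\kappa^2/(a'B)$. Since $\rho_i$ is independent of $\theta$,
\begin{equation}\label{eq:drift}
\E\sum_ib_i^2=\E\sum_i\sum_{j>a'B}\lambda_j\langle e_j,\rho_i\rangle^2\le\lambda\cdot2\Lambda\cdot10a^2B=\frac{20\kappa^2a^2}{\sqrt{a'}}\to0 .
\end{equation}
By Cauchy--Schwarz, $n^{-1/2}\sum_iw_ib_i=o_p(1)$.

Since $\log\Lambda\ge a^3/2$, we also have $\E\sum_i(1-J_i)\le40B/a$. With $m=B/\sqrt a$, the vector $(w_i(1-J_i))_i$ therefore lies in $\mathcal A_m$ with probability tending to one. This vector is a function of $(\bX,W)$. Apply Lemma~\ref{lem:sparse}(ii) to $x\mapsto g_\cdot^{\hi}(x)\in L^2(\Pi_n)$, whose norm is at most $\kappa$ by \eqref{eq:pointwise}. As $m/n\to0$ and $m\lambda\to0$, the second moment of $n^{-1/2}\sum_iw_i(1-J_i)u_i$ given $(\bX,W)$ is $o_p(1)$. Consequently
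\begin{equation}\label{eq:high}
S(g_\theta^{\hi})=M_n+o_p(1),\qquad M_n=n^{-1/2}\sum_iw_i\tilde u_i .
\end{equation}
Here $\E(M_n\mid\cF_0)=0$ and $\E M_n^2\le n^{-1}\sum_i\E u_i^2\le\kappa^2$. By \eqref{eq:pointwise} and \eqref{eq:drift},
\begin{equation}\label{eq:qv}
\frac1n\E\sum_i(u_i-\tilde u_i)^2\le\frac{2\kappa^2}n\E\sum_i(1-J_i)+\frac2n\E\sum_ib_i^2\to0 .
\end{equation}

\medskip\noindent\textbf{Step 4. The Lindeberg condition.}
The projection $\bar g_\theta$ need not be bounded. We show that nevertheless
\begin{equation}\label{eq:lind}
\E\big[\zeta^2\one\{|\zeta|>\delta\sqrt n\}\big]\to0\qquad\text{for each }\delta>0 .
\end{equation}
This claim does not involve the design. In this step only, let the $w_i$ be independent fair signs, a design to which Steps 2 and 3 apply. Both $S(g_\theta^{\hi})$ and $M_n$ are then bounded in $L^2$. By \eqref{eq:low} and \eqref{eq:high},
\begin{equation}\label{eq:sine}
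\E\big[S(g_\theta^{\hi})\sin S(\bar g_\theta)\big]=\E[M_n\sin D]+o(1)=o(1).
\end{equation}
Independence of the summands also gives the exact formula
\[
\E_\theta\big[S(g_\theta^{\hi})\sin S(\bar g_\theta)\big]=\Big\{\int\cos(\bar g_\theta/\sqrt n)\,dP\Big\}^{n-1}\int g_\theta^{\hi}\,\sqrt n\sin(\bar g_\theta/\sqrt n)\,dP .
\]
For large $n$ the first factor lies in $[e^{-\kappa^2},1]$, because $\|\bar g_\theta\|\le\kappa$. Let $\Omega(y)=y-\sqrt n\sin(y/\sqrt n)$. Since $g_\theta^{\hi}=g_\theta-\bar g_\theta$ is orthogonal to $\bar g_\theta$, the second factor equals
\[
\int\bar g_\theta\,\Omega(\bar g_\theta)\,dP-\int g_\theta\,\Omega(\bar g_\theta)\,dP .
\]
The last integral is at most $\kappa^3/\sqrt n$ in absolute value, because $|\Omega(y)|\le y^2/\sqrt n$ and $|g_\theta|\le\kappa$. Moreover $y\,\Omega(y)\ge c_\delta\,y^2\one\{|y|>\delta\sqrt n\}$ for all $y$, with $c_\delta>0$ depending only on $\delta$. So \eqref{eq:sine} forces $\E[\bar g_\theta^2\one\{|\bar g_\theta|>\delta\sqrt n\}]\to0$. As $\psi_\theta$ is bounded, \eqref{eq:lind} follows.

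\medskip\noindent\textbf{Step 5. The conditional limit.}
Return to the given design. Let $\psi_i$ and $\zeta_i$ be the values of $\psi_\theta$ and $\zeta$ at unit $i$, and put
\[
d_i=n^{-1/2}w_i\{\psi_i-g_\theta(X_i)+\tilde u_i\}.
\]
These are martingale differences for $(\cF_i)$. By \eqref{eq:low} and \eqref{eq:high},
\begin{equation}\label{eq:rep}
S(\psi_\theta)=D+\sum_id_i+o_p(1).
\end{equation}
Given $\theta$ alone, the $\zeta_i$ are independent and identically distributed under any design. Truncation at $\delta\sqrt n$ and \eqref{eq:lind} give $\E\max_i\zeta_i^2/n\to0$ and $n^{-1}\sum_i\zeta_i^2=A_\theta'+o_p(1)$. By \eqref{eq:qv}, $\E\sum_i(d_i-n^{-1/2}w_i\zeta_i)^2\to0$. Since $w_i^2=1$, we conclude that
\begin{equation}\label{eq:mcleish}
\E\Big[\max_id_i^2+\min\Big\{1,\Big|\sum_id_i^2-A'_\theta\Big|\Big\}\,\Big|\,\cF_0\Big]=o_p(1).
\end{equation}

The martingale central limit theorem states that $\sum_id_i$ converges in law to $\cN(0,v)$ if $\E\max_id_i^2\to0$ and $\sum_id_i^2\to v$ in probability, for a constant $v\ge0$ \citep[Theorem 3.2 and the remarks after it]{hall}. Apply it conditionally on any sequence of values of the discrete variable $(\theta,W)$ along which the left side of \eqref{eq:mcleish} tends to zero, passing to subsequences on which $A'_\theta$ converges. This yields
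\[
\E\,d\Big(\cL\Big(\sum_id_i\,\Big|\,\cF_0\Big),\ \cN(0,A'_\theta)\Big)\to0 .
\]
The distance $d$ is convex and invariant under a common shift, and $D$ is $\cF_0$-measurable. Averaging over $W$ and using \eqref{eq:rep}, we obtain
\[
\int d\Big(\cL_\theta\{S(\psi_\theta)\},\ \cN(0,A'_\theta)*\cL_\theta(D)\Big)\,d\Pi_n(\theta)\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:qte}}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:conv}, Lemma~\ref{lem:bahadur} and (R3).

For (ii), choose integers $m'$ with $m'/B\to\infty$ and $m'/m_n\to0$. Let $\mathcal T$ be the set of operators $T$ on $L^2(P)$ with $0\preceq T\preceq\mathrm{Id}$ and trace at most $m'$. It is convex and compact in the weak operator topology. The function
\[
\Gamma(T,\Pi)=\int\{C_\theta-\langle g_\theta,Tg_\theta\rangle\}\,d\Pi(\theta)
\]
is affine in each argument and continuous in $T$. Under these conditions the minimax theorem of \citet{fan} gives $\sup_\Pi\min_T\Gamma=\min_T\sup_\Pi\Gamma$.

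For fixed $\Pi$, the minimum is attained by the projection on $H(\Pi,m')$. For fixed $T$, let $H$ be spanned by its eigenvectors with eigenvalue above $m'/m_n$. Then $\dim H\le m_n$ and $T\preceq\Proj_H+(m'/m_n)\mathrm{Id}$, so $\sup_\Pi\Gamma(T,\Pi)\ge V_n(m_n)-\kappa^2m'/m_n$. Hence there are priors $\Pi_n$ such that, with $H_n=H(\Pi_n,m')$,
\[
\bar A_n:=\int A_\theta(H_n)\,d\Pi_n\ge V_n(m_n)-o(1).
\]

By (i), $\int\Delta(\mu_{n,\theta},A_\theta(H_n))\,d\Pi_n\le t_n^2$ for some positive $t_n\to0$. Since $0\le A_\theta\le\kappa^2$, the set $\{\theta:A_\theta(H_n)\ge\bar A_n-t_n\}$ has prior mass at least $t_n/\kappa^2$ for large $n$. It therefore contains a point $\theta_n$ with $\Delta(\mu_{n,\theta_n},A_{\theta_n}(H_n))\le\kappa^2t_n$. Now apply \eqref{eq:mono}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:attain} and Corollary~\ref{cor:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
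A given assignment can arise from at most $2^B$ of the $2^n$ sign vectors $(\epsilon_i)$. This proves the probability bound, and hence the information bound.

We use the subgaussian bound of \citet{harshaw}. For covariates with $\|\bm v_c\|\le1$ and robustness parameter $1-\eta$, the signs have mean zero and satisfy, for all numbers $r_c$ and vectors $\bm\beta$,
\begin{equation}\label{eq:gsw}
\E\exp\Big\{\sum_cs_c(r_c+\bm v_c^\top\bm\beta)\Big\}\le\exp\Big\{\frac{\sum_cr_c^2}{2(1-\eta)}+\frac{\|\bm\beta\|^2}{2\eta}\Big\}.
\end{equation}
In particular, the variance of the sum is at most twice the exponent on the right. We apply this in each block, conditionally on the units and the $\epsilon_i$. Taking $\bm\beta=0$ and $r_c=\sum_{i\in c}\epsilon_iy_i$ gives \eqref{eq:spectral} with constant $1/(1-\eta)$. The design is therefore regular, and by Lemma~\ref{lem:bahadur} it suffices to study
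\[
S(\psi_\theta)=n^{-1/2}\sum_cs_c\tilde\psi_c,\qquad\tilde\psi_c=\sum_{i\in c}\epsilon_i\psi_i .
\]
Let $\sigma^2_{n,\theta}$ be its variance.

Each bundle has $|c|\le2n/B$. Markov's inequality gives $\pr(\|\bm u_c\|>1)\le2m_n/(B\eta^4)=2\eta^4$, and $\E_\theta\tilde\psi_c^4\le3\kappa^4|c|^2$. Take $\bm\beta=\eta^2\sqrt n\,\E_\theta\{\psi_\theta\bm e(X)\}$, which has norm at most $\kappa\eta^2\sqrt n$, and $r_c=\tilde\psi_c-\bm v_c^\top\bm\beta$. If $\|\bm u_c\|\le1$, then $r_c=\sum_{i\in c}\epsilon_i\{\psi_i-\Proj_{H_n}g_\theta(X_i)\}$. Otherwise $r_c=\tilde\psi_c$. By Cauchy--Schwarz, $\E_\theta r_c^2\le|c|\{A_\theta(H_n)+3\kappa^2\eta^2\}$. Summing over at most $2/\eta$ blocks gives
\[
\sigma^2_{n,\theta}\le\frac{A_\theta(H_n)+3\kappa^2\eta^2}{1-\eta}+2\kappa^2\eta^2=A_\theta(H_n)+o(1).
\]

The block contributions to $S(\psi_\theta)$ are independent and centered, and each block has at most $4n\eta$ units. By \eqref{eq:gsw} with $\bm\beta=0$, the fourth moment of a contribution is at most a constant times $n^{-2}\E_\theta(\sum_c\tilde\psi_c^2)^2=O(\eta^2)$, where the sum runs over the block. These fourth moments sum to $O(\eta)$ uniformly in $\theta$. Lyapunov's theorem completes the proof.
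\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
A diagonal argument gives $m_n\gg B_n$ and $m_n'\ll B_n$ with $V_n(m_n)\to v$ and $V_n(m'_n)\to v$. The lower bound follows from Theorem~\ref{thm:qte}(ii) and \eqref{eq:anderson}. For the upper bound, apply Theorem~\ref{thm:attain} to spaces that attain $V_n(m_n')$ up to $o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:index}}

For multi-indices $\nu\in\{0,1,\ldots\}^s$, define the orthonormal Hermite polynomials $h_\nu$ by $\exp(t^\top u-\|t\|^2/2)=\sum_\nu h_\nu(u)t^\nu/\sqrt{\nu!}$. The next lemma uses the classical approximation of Hermite polynomials by symmetric multilinear polynomials; see \citet{rv}.

\begin{lemma}\label{lem:hermite}
Suppose Assumption~\ref{as:index} holds. Let $F:\R^s\to\R$ be bounded and continuous with $\E F(U)=0$. Write $\hat F_\nu=\E\{F(U)h_\nu(U)\}$, $\gamma_k=\sum_{|\nu|\le k}\hat F_\nu^2$ and $F_\theta(x)=F(\theta^\top x)$.
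\begin{enumerate}
\item[(i)] $\liminf_n\inf_{\theta\in\Theta_n}\|\Proj_{\mathcal P_k}F_\theta\|^2\ge\gamma_k$.
\item[(ii)] If $\dim H_n=o(K^{k+1})$, then $\int(\|\Proj_{H_n}F_\theta\|^2-\gamma_k)_+\,d\Pi_n^*\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any sequence of matrices $\theta\in\Theta_n$ whose rows $\theta_l^\top$ satisfy $\max_l\|\theta_l\|\to0$. Write $x^{(l)}$ for the coordinates of $x$, and define multilinear polynomials $\pi_\nu$, homogeneous of degree $|\nu|$, by
\begin{equation}\label{eq:gen}
\prod_{l=1}^K\big(1+x^{(l)}\theta_l^\top t\big)=\sum_\nu\pi_\nu(x)\,t^\nu/\sqrt{\nu!}.
\end{equation}
The vectors $X^{(l)}\theta_l$ satisfy Lindeberg's condition. Hence $\theta^\top X\to U$ in law, while $\max_l\|X^{(l)}\theta_l\|\to0$ and $\sum_l(X^{(l)})^2\theta_l\theta_l^\top\to I_s$ in probability. Expanding the logarithm of \eqref{eq:gen} as a formal power series gives $\pi_\nu(X)=h_\nu(\theta^\top X)+o_p(1)$.

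The expected product of \eqref{eq:gen} at $t$ and at $t'$ is $\prod_l\{1+(\theta_l^\top t)(\theta_l^\top t')\}$. Its coefficients converge to those of $\exp(t^\top t')$, so $\langle\pi_\nu,\pi_{\nu'}\rangle\to\one\{\nu=\nu'\}$. Since $F$ is bounded and continuous, uniform integrability gives $\langle F_\theta,\pi_\nu\rangle\to\hat F_\nu$ and $\|F_\theta\|^2\to\gamma_\infty$. Therefore, for each fixed $r$,
\begin{equation}\label{eq:approx}
\Big\|F_\theta-\sum_{|\nu|\le r}\hat F_\nu\pi_\nu\Big\|^2\to\gamma_\infty-\gamma_r .
\end{equation}
Taking $r=k$ proves (i) when $\delta_n\to0$. For Gaussian covariates, (i) follows directly by using $h_\nu(\theta^\top x)$ in place of $\pi_\nu(x)$.

For (ii), fix $r>k$ and let $F_\theta^{k,r}=\sum_{k<|\nu|\le r}\hat F_\nu\pi_\nu$. Expand it in the orthonormal monomials $\prod_{l\in\mathcal J}x^{(l)}$ with $k<|\mathcal J|\le r$. Under $\Pi_n^*$, each coefficient is a fixed number of size $O(K^{-|\mathcal J|/2})$ times the product of the row signs in $\mathcal J$. Different sign products are orthogonal. By Bessel's inequality, $\int\langle f,F_\theta^{k,r}\rangle^2d\Pi_n^*=O(K^{-k-1})$ uniformly over unit vectors $f\in L^2(P)$. Summing over an orthonormal basis of $H_n$ gives $\int\|\Proj_{H_n}F_\theta^{k,r}\|^2d\Pi_n^*\to0$. With \eqref{eq:approx},
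\[
\|\Proj_{H_n}F_\theta\|\le\sqrt{\gamma_k}+\sqrt{\gamma_\infty-\gamma_r}+o_p(1).
\]
The left side is bounded and $r$ is arbitrary, so (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Along any sequence $\theta\in\Theta_n$, the triple $(\theta^\top X,Y(1),Y(0))$ converges in law to the reference model. The marginal density of $Y(z)$ at $y_n$ is $\E\,p_z(y_n\mid\theta^\top X)$, and it converges to $\E\,p_z(y\mid U)$ whenever $y_n\to y$. It follows that $\xi_{z,\theta}\to\xi_z$, that Assumption~\ref{as:density} holds with $f_{z,\theta}\to f_z$, and that $C_\theta\to v_0$. As the conditional densities are bounded, $\sup_x|g_\theta(x)-G(\theta^\top x)|\to0$. All these limits are uniform in $\theta$. The function $G$ is bounded, continuous and centered.

\medskip\noindent\textbf{Part (i).}
Choose $m_n$ with $B_n\ll m_n\ll K^{k+1}$, and let $H_n=H(\Pi_n^*,m_n)$. Lemma~\ref{lem:hermite}(ii) with $F=G$ gives $A_\theta(H_n)\ge v_k-o_p(1)$. By Theorem~\ref{thm:conv} and \eqref{eq:mono},
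\begin{equation}\label{eq:indexconv}
\int\Delta\big(\cL_\theta\{S(\psi_\theta)\},v_k\big)\,d\Pi_n^*\to0 .
\end{equation}
By Lemma~\ref{lem:bahadur}, it remains to show that (R1) implies (R2) along $(\Pi_n^*)$.

Let $\bar\iota(x)=\E_\theta(\iota_{z,t}\mid X=x)$. The outcomes are independent across units given $(\theta,\bX,\bZ)$, so $\E S(\iota_{z,t}-\bar\iota)^2=O(n^{-1/2})$. Boundedness and continuity of $p_z$, with tightness of $\theta^\top X$, give $\E|\sqrt n\,\bar\iota(X)-t\,p_z(\xi_z\mid\theta^\top X)|\to0$. With $F(u)=p_z(\xi_z\mid u)-f_z$, we obtain
\[
S(\iota_{z,t})=\frac{tf_z}n\sum_iw_i+\frac tn\sum_iw_iF_\theta(X_i)+o_p(1).
\]
The first term vanishes by (R1). For the second, consider the map $x\mapsto F_\cdot(x)\in L^2(\Pi_n^*)$. The largest eigenvalue of its second-moment operator is $\lambda=\sup_{\dim H=1}\int\|\Proj_HF_\theta\|^2d\Pi_n^*$, which tends to zero by Lemma~\ref{lem:hermite}(ii) with $k=0$. Lemma~\ref{lem:sparse}(i) with $m=n$ now gives
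\[
\E\Big|\frac1n\sum_iw_iF_\theta(X_i)\Big|\le\sqrt\lambda+\frac{2\|F\|_\infty}{\sqrt n}\to0 .
\]

\medskip\noindent\textbf{Part (ii).}
We have $\dim\mathcal P_k=O(K^k)=o(B_n)$, and Lemma~\ref{lem:hermite}(i) gives $\sup_\theta A_\theta(\mathcal P_k)\le v_k+o(1)$. Apply Theorem~\ref{thm:attain}. The matching lower bound on the risk follows from part (i) and \eqref{eq:anderson}.

\medskip\noindent\textbf{Part (iii).}
If $v_k=v_\infty$, then $G$ is a polynomial. Being bounded and centered, it is zero.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:linear}}

\begin{proof}
Assumption~\ref{as:index} holds with $s=1$ and $\delta_n=1$. Let $Y=Y(0)-\mu_0$, which is standard normal. Then $\psi=2(\alpha-\one\{Y\le z_\alpha\})/\phi(z_\alpha)$. For $j\ge1$,
\[
\E[\one\{Y\le z_\alpha\}\mathrm{He}_j(Y)]=-\phi(z_\alpha)\mathrm{He}_{j-1}(z_\alpha),\qquad\E[\mathrm{He}_j(Y)\mid U]=R^j\mathrm{He}_j(U).
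\]
Together with $\E\,\mathrm{He}_j(U)^2=j!$, these identities give \eqref{eq:vk}.

Since the effect is constant, $\tau_\alpha=\mu_1-\mu_0$. The empirical law of all the $Y_i(0)$ is a mixture of their empirical laws in the two groups, so $q_0$ lies between $\hat q_1-\tau_\alpha$ and $\hat q_0$. Thus
\[
|\hat q_1-q_1|+|\hat q_0-q_0|=|\hat\tau_\alpha-\tau_\alpha| .
\]
Let $\theta\sim\Pi^*_n$. We have shown that (R2) holds. On the event $\sqrt n|\hat\tau_\alpha-\tau_\alpha|\le t$, we have $\sqrt n|\hat q_z-\xi_z|\le t+O_p(1)$. For each $\delta>0$, Lemma~\ref{lem:bahadur} therefore gives
\[
\pr\big(\sqrt n|\hat\tau_\alpha-\tau_\alpha|\le t\big)\le\pr\big(|S(\psi_\theta)|\le t+\delta\big)+o(1).
\]
By \eqref{eq:indexconv} with $B_n=n$, which does not use (R3), and by \eqref{eq:anderson}, the right side is at most $\pr(\sqrt{v_k}|\varepsilon|\le t+2\delta)+o(1)$. Letting $\delta\downarrow0$ proves \eqref{eq:cover}.

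For the last claim, choose $n'$ with $K\ll n'\ll n$. On the first $n'$ units, regress the observed outcome on $(1,Z,X)$ by least squares. The slope $\hat b$ and residual variance $\hat\sigma^2$ satisfy $\|\hat b-R\theta\|=o_p(1)$ and $\hat\sigma^2=1-R^2+o_p(1)$. Put $\hat s^2=\|\hat b\|^2+\hat\sigma^2$ and, with $\Phi$ the standard normal distribution function,
\[
\hat g(x)=\frac{2\hat s}{\phi(z_\alpha)}\Big\{\alpha-\Phi\Big(\frac{\hat sz_\alpha-\hat b^\top x}{\hat\sigma}\Big)\Big\},\qquad
\hat\tau_\alpha^{\rm adj}=\hat\tau_\alpha-\frac1n\sum_{i>n'}w_i\hat g(X_i).
\]
Then $\|\hat g-g_\theta\|=o_p(1)$ in $L^2(P)$. Conditioning on the first $n'$ units and their assignments shows that $n^{-1/2}\sum_{i>n'}w_i(\hat g-g_\theta)(X_i)=o_p(1)$. Since $n'=o(n)$, Lemma~\ref{lem:bahadur} gives
\[
\sqrt n(\hat\tau^{\rm adj}_\alpha-\tau_\alpha)=S(\psi_\theta-g_\theta)+o_p(1),
\]
which converges in law to $\cN(0,v_\infty)$. By rotation invariance, the law of the error does not depend on $\theta$.
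\end{proof}

\end{document}
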